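# UNIFORM CONSISTENCY OF THE KERNEL ESTIMATE OF A DENSITY AND ITS DERIVATIVES UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

The kernel estimate of a uniformly continuous density on $\mathbf R^d$ is studied when the $n$ observations are only $k$-wise independent, where $k$ may depend on $n$. For directly Riemann integrable kernels and window widths $h\to0$, conditions are found which are necessary and sufficient for all such samples to give weak uniform consistency and, when $k$ is fixed, strong uniform consistency. The classical condition $nh^d/\log n\to\infty$ remains sufficient exactly when $k$ is at least a constant multiple of $\log n$. Under that condition on $h$ and a mild further condition on the kernel, the exact rate of weak consistency known for independent observations holds for all $k$-wise independent samples if and only if $\liminf k/\log h^{-d}\ge2$. Its upper half holds if and only if this lower limit is at least $1$. When the ratio has a limit in $(0,1)$, the largest possible constant in the rate is found explicitly. Derivatives are treated for smooth kernels and densities when $\liminf k/\log h^{-d}>0$.

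*AMS subject classifications.* Primary 62G07, 60F15; Secondary 60F10, 41A10.

*Key words and phrases.* Density estimate, uniform consistency, law of the logarithm, $k$-wise independence, moment problem, semicircle law.

## 1. Introduction

Let $X_1,\dots,X_n$ have common density $f$ on $\mathbf R^d$, and let

$$f_n(x)=(nh^d)^{-1}\sum_{i=1}^nK\{h^{-1}(x-X_i)\}\tag{1}$$

be the estimate of Rosenblatt (1956), with kernel $K$ and window width $h=h(n)$. Throughout, $f$ is uniformly continuous, $0<h<1$ and $h\to0$.

For independent observations, $d=1$ and suitable kernels, Silverman (1978) proved that $\sup|f_n-f|\to0$ a.s. whenever $nh^d/\log n\to\infty$. Under slightly stronger conditions he also obtained the law of the logarithm

$$(nh^d/\log h^{-d})^{1/2}\sup|f_n-\mathbb Ef_n|\to_P C_1,\qquad C_1=\Big\{2\sup f\int K^2\Big\}^{1/2}.\tag{2}$$

Bertrand-Retali (1978) showed that the condition on $h$ for consistency is necessary and sufficient in any dimension. Almost sure forms of (2) are due to Stute (1982), Deheuvels and Mason (1992) and Giné and Guillou (2002), and bounds uniform in $h$ to Einmahl and Mason (2005). Rates are also known under mixing conditions; see for example Zhao and Lin (2013).

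This paper determines how much of the independence in Silverman's theorems is needed. A *$k$-wise independent array* consists, for each $n$, of a row of $n$ observations from $f$, any $k=k(n)\ge2$ of which are independent. Nothing is assumed about the relation between rows, so the initial segments of an independent sequence are a special case. Such rows need not be mixing in any sense. For example, let $U_0,\dots,U_{k-1}$ be independent and uniform on $(0,1)$. The fractional parts of $U_0+iU_1+\dots+i^{k-1}U_{k-1}$, $1\le i\le n$, are $k$-wise independent and uniform, although any $k$ consecutive ones determine all the others.

Theorem A gives the exact conditions on $k$ and $h$ for uniform consistency. Theorem B shows, when $nh^d/\log n\to\infty$, that (2) holds for all arrays precisely when $k\ge(2-o(1))\log h^{-d}$, and that the upper bound in (2) requires precisely half as much independence. The final section treats derivatives. The improvement on earlier work lies in the hypothesis on the observations. The conditions on $K$ are weaker than Silverman's, but the weakest possible ones are not sought.

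The closest results on limited independence concern sums and bin counts. Tail bounds were given by Bellare and Rompel (1994), Schmidt, Siegel and Srinivasan (1995) and Skorski (2022). Bun and Steinke (2014) used weighted polynomial approximation to show that logarithmic independence is necessary for such bounds, up to a constant factor. Knudsen and Stöckel (2015) studied the largest bin count. The connection with the moment problem comes from Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011), and interpolation at translates of lattice nodes was used in this setting by Bazzi (2017). These ideas are used below. Theorem B needs in addition sharp constants, and control of the supremum over overlapping windows from both sides.

The following notation is used throughout:

$$N=h^{-d},\qquad L=\log N,\qquad\lambda=nh^d,\qquad m=\lfloor k/2\rfloor,\qquad S(g)=\sum_{i=1}^n\{g(X_i)-\mathbb Eg(X_i)\}.$$

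Since $\log n=L+\log\lambda$, the conditions $\lambda/L\to\infty$ and $\lambda/\log n\to\infty$ are equivalent. Distances in $\mathbf R^d$ are in the maximum norm, $\|f\|=\sup f$, and $c,C$ are positive constants which may change from line to line. Probability spaces are complete, so that suprema are measurable.

## 2. Preliminary results

The first result is a version of the usual moment inequality, arranged so that it can be summed over the whole space.

**PROPOSITION 1.** *Suppose the observations are $q$-wise independent, with $q$ even. Let $\mathcal G$ be a countable family of functions with $|g|\le M$ and $n\mathbb Eg^2(X_1)\le s^2$ for each $g$, and $\sum_gn\mathbb Eg^2(X_1)\le Ds^2$. If $s^2\ge4qM^2$, then for $y>0$*

$$\Pr[\sup\nolimits_g|S(g)|>y]\le D(4qs^2/y^2)^{q/2}.$$

**PROOF.** The $q$th moment of $S(g)$ may be computed as if the observations were independent. Put $v=n\mathbb Eg^2(X_1)$ and $\phi(t)=\sum_{j\ge2}(2M)^{j-2}t^j/j!$. The Taylor coefficients of the moment generating function are then dominated by those of $e^{v\phi(t)}$. The coefficient of $t^q$ in the latter is a polynomial in $v$ with nonnegative coefficients and no constant term. For $t=q^{1/2}/s\le1/(2M)$ we have $\phi(t)\le t^2$, and so

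$$\mathbb ES(g)^q\le(v/s^2)\,q!\,t^{-q}e^{s^2t^2}\le(v/s^2)(4qs^2)^{q/2},$$

because $q!e^q\le(2q)^q$. Apply Markov's inequality and sum over $g$. ∎

In particular, suppose that $k\ge cL$, that $M$ is bounded, that $s^2/L\to\infty$ and that $D=O(N)$. Taking $q\sim cL$ shows that for each $\Lambda$ there is a constant $A$, depending only on $c$ and $\Lambda$, with

$$\Pr[\sup\nolimits_g|S(g)|>AsL^{1/2}]=O(N^{-\Lambda}).\tag{3}$$

The next result is known in sharper forms (Peled, Yadin and Yehudayoff, 2011). A short proof of the form needed here is included.

**PROPOSITION 2.** *For positive integers $M$ and $m$ there is a law on $\{-1,1\}^M$, invariant under reversal of all signs, under which any $2m+1$ coordinates are independent and uniform, and all coordinates are equal with probability $\Pi(M,m)$, where*

$$\Pi(M,m)\ge2^{1-M}\quad(M<2m),\qquad\Pi(M,m)\ge\{m/(13M)\}^m\quad(M\ge2m).$$

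**PROOF.** For $M<2m$ use the uniform law $\mathsf U$. Otherwise let $p$ be a polynomial of degree at most $2m$ on the cube. Bonami's inequality $\|p\|_4\le3^m\|p\|_2$ (O'Donnell, 2014, Chapter 9) and Hölder's inequality give $\|p\|_2\le9^m\|p\|_1$, the norms being taken under $\mathsf U$. By the Cauchy–Schwarz inequality applied to the coefficients,

$$|p(1,\dots,1)|\le\Big\{\sum_{j\le2m}\binom Mj\Big\}^{1/2}\|p\|_2\le\Gamma\|p\|_1,\qquad\Gamma=(13M/m)^m.$$

The Hahn–Banach theorem yields $g$ with $|g|\le\Gamma$ and $\int gp\,d\mathsf U=p(1,\dots,1)$ for all such $p$. Add an atom of mass $1/\Gamma$ at $(1,\dots,1)$ to the measure $(1-g/\Gamma)\mathsf U$. The result is a $2m$-wise independent law. Multiplying all coordinates by one independent fair sign makes the odd moments vanish as well. ∎

The sharp constants come from polynomials whose zeros follow a semicircle law. For $\beta>0$ put

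$$J_\beta(z)=\int_0^{|z|}(y^2-2\beta)_+^{1/2}\,dy,\qquad I_\beta(z)=\tfrac12z^2-J_\beta(z).$$

Both functions are nondecreasing in $|z|$, and $I_\beta$ increases strictly to infinity. Let $\rho_\beta$ be the measure of mass $\beta$ with density $\pi^{-1}(2\beta-y^2)_+^{1/2}$. Its logarithmic potential is classical (Saff and Totik, 1997): for a constant $c_\beta$,

$$c_\beta+\int\log|z-y|\,\rho_\beta(dy)=I_\beta(z)\qquad(z\in\mathbf R).$$

**PROPOSITION 3.** *For each $n$ let $y_1,\dots,y_j$ be real points with $\max|y_i|\le(2\beta)^{1/2}+o(1)$, whose counting measure divided by $L$ converges weakly to $\rho_\beta$. Put $P(z)=N^{c_\beta}\prod(z-y_i)$. Then*

$$|P(z)|\le N^{I_\beta(z)+o(1)}$$

*uniformly on bounded sets, with equality uniformly on compact subsets of $\{|z|>(2\beta)^{1/2}\}$. If the points are at least $c/L$ apart, then also $|P'(y_i)|\ge N^{y_i^2/2-o(1)}$ uniformly in $i$.*

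**PROOF.** For fixed $\tau>0$, equicontinuity shows that $L^{-1}\sum\log\max(|z-y_i|,\tau)$ converges to the corresponding integral against $\rho_\beta$, uniformly for bounded $z$. Since $\rho_\beta$ has bounded density, this integral tends uniformly to $I_\beta(z)-c_\beta$ as $\tau\to0$. The first two assertions follow. For separated points and $z=y_i$, removing the truncation from the remaining terms lowers the normalized sum by at most $2L^{-1}\sum_{l\ge1}\log^+\{\tau L/(cl)\}\le2\tau/c$. Since $I_\beta(y_i)=y_i^2/2-o(1)$, this gives the last assertion. ∎

All the hypotheses hold for $j\sim\beta L$ equally spaced quantiles of $\rho_\beta$. They still hold if each point is moved by $o(1/L)$ and the whole set is translated by $o(1)$. Using about $\beta L/2$ quantiles, each twice, gives a nonnegative polynomial of degree $(\beta+o(1))L$ to which the first two assertions apply. Call it $P_\beta$.

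Some standard facts on moderate deviations are also needed. Let $\zeta$ be a sum of independent, centred, uniformly bounded variables, or a fixed linear combination of independent centred Poisson variables, divided by $sL^{1/2}$. Suppose that the variance of the sum is asymptotic to $s^2$ and that $s^2/L\to\infty$. Expansion of the cumulant generating function gives

$$L^{-1}\log\mathbb Ee^{\theta L\zeta}\to\theta^2/2\qquad(\theta\in\mathbf R).\tag{4}$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), (4) implies $\Pr[\zeta\in Z]=N^{-\inf_Zz^2/2+o(1)}$ for every nondegenerate interval $Z$.

Now let $0\le p(z)\le\{C(1+|z|)\}^{CL}$ for all $z$, and let $p\le N^{G+o(1)}$ uniformly on bounded sets, where $G$ is continuous. Then for every closed set $Z$,

$$\mathbb E[p(\zeta);\zeta\in Z]\le N^{\sup_Z\{G(z)-z^2/2\}+o(1)}.\tag{5}$$

To see this, cover a bounded part of $Z$ by short intervals and use (4) for the rest. These estimates will be applied to families of variables. They hold uniformly over the family, because any member may be selected for each $n$.

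**PROPOSITION 4.** *Suppose $k/L\to\kappa\in(0,\infty)$. Let $\zeta=S(g)$, where the bounded function $g$ depends on $n$, and suppose (4) holds for independent observations. Then for every $k$-wise independent array and $z>0$,*

$$\Pr[|\zeta|\ge z]\le N^{-I_\kappa(z)+o(1)}.$$

**PROOF.** Let $\beta<\min(\kappa,z^2/2)$. The degree of $P_\beta$ is eventually at most $k$, so $\mathbb EP_\beta(\zeta)$ has its value under independence. By (5) this is at most $N^{o(1)}$. The zeros of $P_\beta$ lie in $(-z,z)$, so $P_\beta(y)\ge N^{I_\beta(z)-o(1)}$ for all $|y|\ge z$. Apply Markov's inequality and let $\beta$ increase to $\min(\kappa,z^2/2)$, so that $I_\beta(z)\to I_\kappa(z)$. ∎

## 3. Estimation of the density

Let $\omega_\delta(x)$ be the oscillation of $K$ on the open ball of radius $\delta$ about $x$, and put $\Omega(\delta)=\int\omega_\delta$. Two conditions on the kernel will be used.

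**(C1)** $K$ is bounded, Borel measurable and integrable, $\int K=1$, and $\Omega(\delta)\to0$ as $\delta\to0$.

**(C2)** $\Omega(\delta)=O(\delta^\alpha)$ as $\delta\to0$, for some $\alpha>0$.

Apart from the normalization, (C1) is direct Riemann integrability. It implies that the suprema of $|K|$ over the cubes of any grid are summable. When $d=1$, $\Omega(\delta)$ is at most $2\delta$ times the variation of $K$, so all of Silverman's kernels satisfy both conditions. In any dimension so do the normal density, Hölder continuous densities of compact support, and uniform densities on convex bodies.

**THEOREM A.** *Suppose $K$ satisfies* (C1), *$f$ is uniformly continuous and $h\to0$.*

(i) *Put $\Phi=\min_{1\le j\le m}jh^{-d/j}$. Then $\sup|f_n-f|\to_P0$ for every $k$-wise independent array if and only if $nh^d/\Phi\to\infty$.*

(ii) *The convergence $\sup|f_n-f|\to0$ a.s. holds for every $k$-wise independent array and every $h\to0$ with $nh^d/\log n\to\infty$ if and only if $\liminf k/\log n>0$.*

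(iii) *Let $k$ be fixed. Then $\sup|f_n-f|\to0$ a.s. for every infinite $k$-wise independent sequence from $f$ if and only if*

$$\sum_l\ \max_{2^l\le n<2^{l+1}}n^{-m}h(n)^{-d(m+1)}<\infty.\tag{6}$$

The function $j\mapsto jN^{1/j}$ decreases up to $j=L$ and is never less than $eL$. Thus for fixed $k$ the condition in (i) is $nh^{d(1+1/m)}\to\infty$, and for $k\ge cL$ it is the classical one. For nonincreasing $h$, (6) is equivalent to $\sum(nh^d)^{-m-1}<\infty$. For pairwise independent real observations the two conditions are therefore $nh^2\to\infty$ and, for monotone $h$, $\sum(nh)^{-2}<\infty$.

Sufficiency is proved by comparison with a histogram. Let $F$ and $F_n$ be the true and empirical distributions. Put $\Delta(n,r)=\sup_Qr^{-d}|F_n(Q)-F(Q)|$, where $Q$ runs over the half-open cubes of a grid of side $r$. Bounding the kernel on each cube by its supremum and infimum gives, for $r\le\delta h$,

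$$\sup|f_n-\mathbb Ef_n|\le\Delta(n,r)\Big\{\int|K|+\Omega(\delta)\Big\}+\|f\|\,\Omega(\delta).\tag{7}$$

The bias tends to zero uniformly. It is therefore enough to show, for each $\delta$, that $\Delta(n,r)\to0$ for some $r\le\delta h$. Apply Proposition 1 to the indicators of the cubes, with $q=2j$ and $s^2=nr^d\|f\|$. For $j\le m$ and $nr^d\ge Cj$ this gives

$$\Pr[\Delta(n,r)>\tau]\le Cr^{-d}\{Cj/(nr^d)\}^j,\tag{8}$$

where $C$ depends on $f$ and $\tau$.

For (i), take $r=\delta h$ and the $j$ which attains $\Phi$. The bound is then $C(C\Phi/\lambda)^j\to0$. For (ii), take $r=\delta h$ and $j=\lfloor c\log n\rfloor\le m$. Since $N\le n$ eventually and $j/\lambda\to0$, the bound is summable.

For (iii) we interpolate between sample sizes as in Etemadi (1981). For $2^l\le n<2^{l+1}$, let $r$ be $\delta$ times the smallest window width in this range. Let $1/\tau$ be an integer. By (6), by (8) with $j=m$, and by the Borel–Cantelli lemma, almost surely for large $l$ we have $\Delta(n,r)\le\tau$ at each of the points $n=\lfloor2^l(1+i\tau)\rfloor$, $0\le i\le1/\tau$. Because $nF_n(Q)$ is nondecreasing in $n$, it follows that $\Delta(n,r)\le C\tau$ throughout the range, with $C$ depending only on $f$. This completes the proof of sufficiency.

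Since (7) holds for all larger window widths at once, the convergence is uniform over widths between $h$ and any $h'\to0$. The converse statements rest on the following construction.

**PROPOSITION 5.** *There are $c,\gamma>0$, depending only on $f$ and $K$, with the following property. Let $h<c$, $0<\varepsilon<c$, $n\ge1$ and $m\ge1$, and put $M=\lceil\varepsilon\lambda\rceil$. Then there is a $(2m+1)$-wise independent sample of size $n$ from $f$ such that, for every nonrandom function $\phi$,*

$$\Pr[\sup|f_n-\phi|\ge\gamma\varepsilon/2]\ge c\min\{1,N\,\Pi(M,m)\}.$$

**PROOF.** The kernel is not almost everywhere constant. So there are bounded Borel sets $V^+,V^-$ of equal positive measure, and $\gamma>0$, such that the values of $K$ on $V^+$ exceed its values on $V^-$ by at least $\gamma$. Choose at least $cN$ points $x_j$ for which the sets $x_j-h(V^+\cup V^-)$ are disjoint and lie in a fixed cube where $f$ is bounded away from zero. Then $f$ is a mixture of the uniform densities on these sets, each with weight $c_1h^d$, and of one remaining density.

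Give each observation independently a label $j$, or the label $0$, according to these weights. An observation labelled $0$ is drawn from the remaining density. For an observation labelled $j$, draw one uniform point from each of $x_j-hV^+$ and $x_j-hV^-$, and let a sign decide which is used.

Call $j\ne0$ *full* if it labels at least $M$ observations. Given the labels, the first $M$ signs of each full label form a group with the law of Proposition 2. The other signs are fair, and the groups and the other signs are all independent. Any $2m+1$ signs are then independent and fair given the labels, so the sample is $(2m+1)$-wise independent with density $f$.

Let $E$ be the event that some group has all its signs equal. If $M=1$, then $E$ occurs whenever $X_1$ has a nonzero label, so $\Pr E\ge c$. If $M>1$, each label is expected to occur $c_1\lambda\ge c_1M/(2\varepsilon)\ge8M$ times, provided $\varepsilon$ is small. By Chebyshev's inequality it is full with probability at least $3/4$. Hence, with probability at least $1/2$, at least half the labels are full. In both cases $\Pr E\ge c\min\{1,N\Pi(M,m)\}$.

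On $E$, reverse the signs of the first group whose signs are equal, and let $j$ be its label. This is a measure-preserving involution of $E$, and it changes $f_n(x_j)$ by at least $\gamma M/\lambda\ge\gamma\varepsilon$. One of the two values therefore differs from $\phi(x_j)$ by at least $\gamma\varepsilon/2$. The required probability is at least $\tfrac12\Pr E$. ∎

To finish (i), suppose $\lambda\le A\Phi$ along a subsequence, and choose $\varepsilon<\min\{c,1/(26A)\}$. It suffices to show that $\Pi(M,m)\ge1/N$ along this subsequence. This is clear if $M=1$, so assume $M>1$, in which case $M\le2\varepsilon\lambda\le\Phi/13$.

- If $M\ge2m$, then $13M/m\le N^{1/m}$ and Proposition 2 gives the claim.
- If $M<2m$, then $M<L$. Indeed, either $m\le L/2$, or the choice $j=\lceil L/2\rceil$ shows that $\Phi\le e^2L$. Hence $\Pi(M,m)\ge2^{-L}\ge1/N$.

To finish (ii), suppose $m=\tau_n\log n$ with $\tau_n\to0$ along a subsequence. Define $h$ by $\lambda=\tau_n^{-1}\log n$ on the subsequence and by $\lambda=(\log n)^2$ elsewhere. Then $\lambda/\log n\to\infty$ and $L\sim\log n$. On the subsequence $\Phi\ge\tau_ne^{1/(2\tau_n)}\log n$ eventually, so $\lambda/\Phi\to0$ there. By (i), even weak consistency fails for some array.

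To finish (iii), suppose (6) fails, and let $n_l$ attain its $l$th maximum. Keep only large values of $l$ of a parity for which the series still diverges. The index sets $(n_{l-2},n_l]$ are disjoint and contain at least $n_l/2$ indices each. Fill them independently with the samples of Proposition 5 for the widths $h(n_l)$, and use independent observations for any remaining indices. The resulting sequence is $k$-wise independent.

For fixed $m$ we have $\Pi(M,m)\ge cM^{-m}$. Hence, given the observations up to $n_{l-2}$, the probability that $\sup|f_{n_l}-f|\ge\gamma\varepsilon/4$ is at least $c\min(1,N\lambda^{-m})$, evaluated at $n_l$. These bounds have infinite sum. By Lévy's conditional Borel–Cantelli lemma the event occurs infinitely often a.s., and Theorem A is proved.

We turn to the rate of convergence. Put

$$R_n=C_1^{-1}(\lambda/L)^{1/2}\sup|f_n-\mathbb Ef_n|,$$

so that (2) reads $R_n\to_P1$. Let $U(\kappa)$ be the positive root of $I_\kappa(2^{1/2}U)=1$. Then $U(\kappa)=1$ for $\kappa\ge1$. For $\kappa<1$, integration gives

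$$U(\kappa)=\kappa^{1/2}\cosh t>1,\qquad\text{where }t>0\text{ solves }\kappa(1+2t+e^{-2t})=2.$$

For example, $U(\tfrac12)$ is about $1.62$.

**THEOREM B.** *Suppose $K$ satisfies* (C1) *and* (C2), *$f$ is uniformly continuous, $h\to0$, $nh^d/\log n\to\infty$ and $k/\log h^{-d}\to\kappa\in(0,\infty)$.*

(i) *For every $k$-wise independent array and every $\varepsilon>0$,*

$$\Pr[\min\{1,(\kappa/2)^{1/2}\}-\varepsilon\le R_n\le U(\kappa)+\varepsilon]\to1.$$

*The same is true with $\sup(f_n-\mathbb Ef_n)$ or $-\inf(f_n-\mathbb Ef_n)$ in the definition of $R_n$. If also $\sum h^{d\Lambda}<\infty$ and $\kappa\ge1+\Lambda$, then $\limsup R_n\le(1+\Lambda)^{1/2}$ a.s.*

(ii) *There is a $k$-wise independent array for which $R_n\to_PU(\kappa)$.*

(iii) *If $\kappa<2$, there are $\varepsilon>0$ and a $k$-wise independent array for which $\liminf\Pr[R_n\le1-\varepsilon]\ge\frac12$.*

*Consequently, for arbitrary $k(n)$ and under the other hypotheses, $R_n\to_P1$ for every array if and only if $\liminf k/\log h^{-d}\ge2$, and $(R_n-1)_+\to_P0$ for every array if and only if $\liminf k/\log h^{-d}\ge1$.*

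The last sentence follows from (i)–(iii), because $k$-wise independence implies $k'$-wise independence for $k'\le k$, and a counterexample need only be used along a subsequence. For $\kappa\ge\max(2,1+\Lambda)$ the theorem contains all the conclusions of Silverman's Theorem B. For $\kappa<2$ it is not shown that the lower constant $(\kappa/2)^{1/2}$ can be attained.

The proof first reduces $f_n$ to linear forms in cell counts. Part (i) is then obtained from polynomials in these forms. Parts (ii) and (iii) are obtained by changing the law of the counts without changing their moments up to order $k$. The normalization $\int K=1$ is used only to ensure that $\int K^2>0$.

Given $\delta>0$, let $\nu_a$ be the number of observations in the cell $\delta h(a+[0,1)^d)$, $a\in\mathbf Z^d$. Put $\mu_a=\mathbb E\nu_a$ and $\mu=\lambda\delta^d\|f\|$, so that $\mu_a\le\mu$. For a finitely supported vector $(u_a)$ with $\sum u_a^2=1$, put

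$$T_b=\sum_au_a(\nu_{b+a}-\mu_{b+a}),\qquad\xi_b=T_b/(\mu L)^{1/2}.$$

Finally put $W(x)=\lambda(f_n-\mathbb Ef_n)(hx)$ and $\sigma^2=\lambda\|f\|\int K^2$, so that $\sup|W|/(\sigma L^{1/2})=2^{1/2}R_n$.

**PROPOSITION 6.** *Under the conditions of Theorem B, let $\varepsilon,\Lambda>0$. Then $\delta$ and $u$ can be chosen, independently of $n$ and of the array, so that $u$ is a real multiple of an integer vector, $\sum u_a=0$, and*

$$\Pr\big[\sup\nolimits_x|W(x)/(\sigma L^{1/2})-\xi_{\lfloor x/\delta\rfloor}|>\varepsilon\big]=O(N^{-\Lambda}).$$

**PROOF.** Let $x_j$ be $x$ rounded down to the lattice $2^{-j}\mathbf Z^d$, and write $\omega^j$ for $\omega_{2^{-j}}$. At level $j$ consider the following functions of $y$:

$$K(x-y/h)-K(x_j-y/h)\quad\text{and}\quad\omega^j(x-y/h),\qquad x\in2^{-j-1}\mathbf Z^d.$$

Each is bounded in absolute value by the corresponding $\omega^j(x-y/h)$. By (C2) and the summability of the local suprema of $|K|$, Proposition 1 applies to this family with

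$$s_j^2=C\lambda2^{-j\alpha},\qquad D_j=CN2^{j(d+\alpha)}.$$

Let $l$ be the largest integer with $2^{-l\alpha}\ge(L/\lambda)^{3/4}$. Then $l\to\infty$, and $s_j^2/L\to\infty$ uniformly for $j\le l$. Take $q\sim cL$ and $y=A2^{j\alpha/4}s_jL^{1/2}$. The probability at level $j$ is at most

$$CN2^{j(d+\alpha)-j\alpha q/4}\{4q/(A^2L)\}^{q/2}.$$

For large $A$ the sum of these bounds is $O(N^{-\Lambda})$. Outside the exceptional event, every $|S(g)|$ at each level $j\le l$ is at most $C2^{-j\alpha/4}(\lambda L)^{1/2}$. Moreover, for every $x$,

$$|W(x)-W(x_l)|\le|S\{\omega^l(x_l-\cdot/h)\}|+2\lambda\|f\|\Omega(2^{-l}),$$

and the last term is $O(\lambda^{1/4}L^{3/4})=o\{(\lambda L)^{1/2}\}$. Summing the increments from level $j$ gives

$$\sup_x|W(x)-W(x_j)|\le\{C2^{-j\alpha/4}+o(1)\}(\lambda L)^{1/2}.\tag{9}$$

Now put $\delta=2^{-j}$. The step function equal to $K(-\delta a)$ on $-\delta(a+[0,1)^d)$ differs from $K$ by at most $\omega_\delta$. Finitely supported rational vectors with sum zero are dense in $\ell^2(\mathbf Z^d)$. Replace the values of the step function by such a vector and rescale. This gives a step function $\tilde K$ with

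$$\int\tilde K^2=\int K^2,\qquad\int(K-\tilde K)^2\le C\delta^\alpha,$$

where $C$ does not depend on $\delta$. Let $u$ be the vector of values of $\tilde K$, normalized. Then $S\{\tilde K(\delta b-\cdot/h)\}=\sigma L^{1/2}\xi_b$. Apply (3) to the functions $(K-\tilde K)(\delta b-\cdot/h)$, with $s^2=C\lambda\delta^\alpha$. Combine the result with (9) and take $\delta$ small. ∎

Fix such $\delta$ and $u$. Call the set of cells $b+a$ with $u_a\ne0$ the *window* of $b$. Put $w_b=\sum u_a^2\mu_{b+a}$, so that $w_b\le\mu$ and $\sum w_b=n$. By (3) there is $\eta\in(0,\frac14)$ with

$$\Pr[\sup\{|\xi_b|:w_b\le\eta\mu\}>1]=O(N^{-\Lambda}).\tag{10}$$

Call $b$ *heavy* if $w_b>\eta\mu$. Since $f$ vanishes at infinity, the heavy windows lie in a fixed bounded set, and there are $O(N)$ of them. By uniform continuity, $\mu_{b+a}\sim w_b$ uniformly over the cells of heavy windows. For heavy $b$ put

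$$\zeta_b=T_b/(w_bL)^{1/2}.$$

Then $|\xi_b|\le|\zeta_b|$, and $\zeta_b$ satisfies (4) for independent observations. For $\varepsilon<\frac12$ we may also choose a set $\mathcal B$ of at least $cN$ heavy indices, with disjoint windows and $w_b\ge(1-\varepsilon)^2\mu$. It suffices to place them near a maximum of $f$.

*The upper bounds in* (i). For $z>1$, Proposition 4 and (10) give

$$\Pr[\sup|\xi_b|>z]\le O(N^{-\Lambda})+N^{1-I_\kappa(z)+o(1)}.$$

This tends to zero if $z>2^{1/2}U(\kappa)$. If $\kappa\ge1+\Lambda$ and $z^2>2(1+\Lambda)$, then $I_\kappa(z)>1+\Lambda$ and the bound is $O(N^{-\Lambda})$. Proposition 6 and the Borel–Cantelli lemma give both upper bounds.

*The lower bound in* (i). Extend the row by further independent observations, and replace $n$ by an independent Poisson variable $n'$ of mean $n$. Let $\zeta_b'$ be the resulting value of $\zeta_b$, with $\mu_a$ and $w_b$ unchanged. The new counts have the same joint moments, up to order $k$, as independent Poisson variables with means $\mu_a$.

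The change in $T_b$ is a centred sum over $|n'-n|$ observations, plus a term which is uniformly $O_P(\mu n^{-1/2})$. For any $\tau>0$ we have $|n'-n|\le\tau n$ with probability tending to one. Applying (3) conditionally on $n'$, with $s^2=\tau\mu$, shows that

$$\max_{b\in\mathcal B}|\zeta_b'-\zeta_b|\to_P0.\tag{11}$$

Choose $\beta,\gamma>0$ with $\beta+2\gamma<\min(1,\kappa/2)$, and put

$$p(z)=P_\beta(z)\{1+(1+z)^2\}^{\lfloor\gamma L\rfloor},\qquad H(z)=\gamma\log\{1+(1+z)^2\}-J_\beta(z).$$

For large $n$ the degree of $p$ is at most $k/2$. Also $p(z)\le N^{H(z)+z^2/2+o(1)}$, with equality for $|z|>(2\beta)^{1/2}$, in the sense of Proposition 3. We have $H(z)>H(-z)$ for $z>0$, and $H'$ is strictly decreasing on $[0,\infty)$. So $H$ has a unique maximizer $z_*$, and it satisfies $2\beta<z_*^2\le2\beta+\gamma^2<2$.

The next two expectations may be computed in the independent Poisson model. There (4) and (5) give, uniformly in $b\in\mathcal B$,

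$$e_b:=\mathbb Ep(\zeta_b')=N^{H(z_*)+o(1)},\qquad\mathbb E[p(\zeta_b')(\zeta_b'-z_*)^2]=o(e_b).\tag{12}$$

For the second relation, the range $|\zeta_b'-z_*|<\tau$ contributes at most $\tau^2e_b$. Its complement contributes at most $N^{-c}e_b$, with $c$ depending on $\tau$.

Now fix a small $\tau>0$ with $z_*+\tau<2^{1/2}$. In the actual model put

$$\chi_b=e_b^{-1}p(\zeta_b')\,1\{|\zeta_b'-z_*|<\tau\}.$$

By (12), $\mathbb E\chi_b\to1$. For distinct $b,b'\in\mathcal B$,

$$\mathbb E\chi_b\chi_{b'}\le\mathbb E[p(\zeta_b')p(\zeta_{b'}')]/(e_be_{b'})=1,$$

because the product has degree at most $k$ and the windows are disjoint. Finally, $\chi_b\le N^{(z_*+\tau)^2/2+o(1)}=o(N)$.

The average of the $\chi_b$ thus has mean tending to one and variance tending to zero. So, with probability tending to one, some $\zeta_b'$ exceeds $(2\beta)^{1/2}-\tau$. Use (11) and Proposition 6, let $\varepsilon$ and $\tau$ decrease to zero, and let $\beta$ increase to $\min(1,\kappa/2)$. This proves the lower bound for $\sup(f_n-\mathbb Ef_n)$. Replacing $K$ by $-K$ deals with the infimum and completes the proof of (i).

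*Changing the law of the counts.* Let $\Pr_0$ and $\mathbb E_0$ refer to independent observations. A *block* is a finite set of cells, and its *total* is the sum of its counts. Call a function $\phi$ of the counts in a block *$j$-null* if

$$\mathbb E_0[\phi\,p\mid\text{total of the block}]=0$$

for every polynomial $p$ of degree at most $j$ in these counts. Two facts will be used.

(a) A product of $r\ge1$ $j$-null functions on disjoint blocks is $\Pr_0$-orthogonal to every polynomial in the counts of degree less than $r(j+1)$. Indeed, each monomial has degree at most $j$ in one of the blocks. Condition on the total of that block and on all counts outside it.

(b) Let $\psi\ge0$ be a function of finitely many counts, with $\psi-1$ orthogonal to all polynomials of degree at most $k$ in those counts. Then under $\psi\,d\Pr_0$ the observations are $k$-wise independent with density $f$. Indeed, given the counts, the probability that $k$ specified observations fall in specified cells is proportional to a product of falling factorials. So the conditional expectation of any bounded function of $k$ observations is a polynomial of degree at most $k$.

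Put $A_0=2U(\kappa)\ge2$. Let $\mathcal T_b$ be the event that $|\nu_a-\mu_a|\le A_0(w_bL)^{1/2}$ for every cell $a$ in the window of $b$. For heavy $b$, the complement of $\mathcal T_b$ has $\Pr_0$-probability at most $N^{-A_0^2/2+o(1)}$.

**PROPOSITION 7.** *Let $j/L\to\beta\in(0,\infty)$ and $z>(2\beta)^{1/2}$. Let $b$ be heavy and let $B$ be a block containing its window. Let $E\subset\mathcal T_b\cap\{|\zeta_b|\ge z\}$ be an event determined by the counts in $B$. Then there is a function $g$ of these counts such that $1_E-g$ is $j$-null and*

$$|g|\le N^{-J_\beta(z)+o(1)},$$

*uniformly in $b$, $B$ and $E$.*

**PROOF.** Fix an integer vector which is a positive multiple of $u$, and place it on the window of $b$. Divide the count vectors of $B$ into *lines*, two vectors lying on the same line if they differ by an integer multiple of this vector. The total is constant on each line, because $\sum u_a=0$. It is therefore enough to make $1_E-g$ orthogonal to polynomials of degree at most $j$ on each line separately. Put $g=0$ on lines which miss $E$ or have probability zero.

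Parametrize any other line by $y=\zeta_b$. Successive values of $y$ differ by $\Delta=C(w_bL)^{-1/2}=o(1/L)$. Since the line meets $\mathcal T_b$, all its points with $y$ in a fixed bounded interval satisfy $\nu_a-\mu_a=O\{(w_bL)^{1/2}\}$ on the window. In particular their coordinates are positive. Their probabilities are proportional to $\prod\mu_a^{\nu_a}/\nu_a!$.

By Stirling's formula, the logarithm of this product is, up to a constant,

$$-\sum(\nu_a-\mu_a)^2/(2w_b)+o(L),$$

the sum being over the window. The component of $\nu-\mu$ orthogonal to $u$ is constant on the line. Hence, uniformly on bounded intervals,

$$\Pr\nolimits_0(y)=\pi_0N^{-y^2/2+o(1)},\tag{13}$$

where $\pi_0$ depends only on the line.

Move $j+1$ equally spaced quantiles of $\rho_\beta$ to the nearest points of the line. Translate the resulting set by $s\Delta$, for $0\le s<r=\lceil1/(L\Delta)\rceil$. Denote the nodes of the $s$th translate by $y_{si}$, and their Lagrange basis polynomials by $\ell_{si}$. The points $y\in E$ are bounded, and are bounded away from the nodes. So Proposition 3 gives

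$$|\ell_{si}(y)|\le N^{I_\beta(y)-y_{si}^2/2+o(1)}.$$

Together with (13), this gives

$$|\ell_{si}(y)|\Pr\nolimits_0(y)/\Pr\nolimits_0(y_{si})\le N^{-J_\beta(z)+o(1)}\qquad(y\in E).$$

On the line define

$$g=\frac1r\sum_{s,i}\ \sum_{y\in E}\frac{\ell_{si}(y)\Pr_0(y)}{\Pr_0(y_{si})}\,1_{\{y_{si}\}}.$$

Lagrange's formula gives the required orthogonality. A given point equals $y_{si}$ for at most $j+1$ pairs $(s,i)$, and $E$ has $O(1/\Delta)=O(Lr)$ points on the line. Hence $|g|\le O(L^2)N^{-J_\beta(z)+o(1)}$, which is the stated bound. ∎

*Proof of* (ii). If $\kappa\ge1$, take independent rows and apply (i) with $2$ in place of $\kappa$. Suppose then that $\kappa<1$. Choose $z$ with $(2\kappa)^{1/2}<z<2^{1/2}U(\kappa)$, and $\tau$ with $0<\tau<1-I_\kappa(z)$.

Use the windows of $\mathcal B$ as blocks. Apply Proposition 7 with $j=k$ to $E_b=\mathcal T_b\cap\{|\zeta_b|\ge z\}$, obtaining $g_b$. Put

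$$\psi=\prod_{b\in\mathcal B}\{1+\theta(1_{E_b}-g_b)\},\qquad\theta=N^{J_\kappa(z)-\tau}.$$

For large $n$ we have $\theta|g_b|\le1$, so the $b$th factor is at least $\theta1_{E_b}$. By (a) and (b), $\psi$ defines a $k$-wise independent row. Under $\psi$ the totals keep their original joint law. Given the totals, the windows are independent, and $E_b$ has at least $\theta$ times its original conditional probability.

Call a total *typical* if it is within $L^{1/4}\mu^{1/2}$ of its mean. By the inequalities of Chebyshev and Markov, at least half the totals are typical with probability tending to one. Given a typical total, the counts of the window are multinomial under $\Pr_0$, with asymptotically equal cell probabilities. Then $T_b$ has mean $o\{(\mu L)^{1/2}\}$ and, since $\sum u_a=0$, variance asymptotic to $w_b$. So (4) holds conditionally for $\zeta_b$. In the same way, the complement of $\mathcal T_b$ has conditional probability at most $N^{-A_0^2/2+o(1)}$.

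Since $A_0>z$, the conditional $\Pr_0$-probability of $E_b$ is $N^{-z^2/2+o(1)}$. Under $\psi$ it is therefore at least $N^{-I_\kappa(z)-\tau+o(1)}$, which is of larger order than $1/N$. So some $E_b$ occurs with probability tending to one. By Proposition 6, $2^{1/2}R_n\ge(1-\varepsilon)z-\varepsilon$ with probability tending to one. Let $z\uparrow2^{1/2}U(\kappa)$ and $\varepsilon\downarrow0$ sufficiently slowly with $n$, and use the upper bound in (i). This proves (ii).

*Proof of* (iii). Since $\kappa<2$, we have $J_{\kappa/2}(2^{1/2})>0$. So there is $z$ with $\max(1,\kappa^{1/2})<z<2^{1/2}$ such that

$$z^2/2>1-\gamma/(3d),\qquad\text{where }\gamma=J_{\kappa/2}(z)\in(0,1).\tag{14}$$

This choice depends only on $\kappa$ and $d$. Take $\varepsilon<2^{1/2}-z$ in Proposition 6, and divide the cells into cubical blocks of side $\lfloor N^{\gamma/(3d)}\rfloor$ cells.

For a block $B$, let $E_B$ be the union of the events $\mathcal T_b\cap\{|\zeta_b|\ge z\}$ over the heavy windows contained in $B$. There are at most $N^{\gamma/3}$ such windows. Make these events disjoint, apply Proposition 7 to each with $j=m$ and $\beta=\kappa/2$, and add the results. For large $n$ this gives $g_B$ such that $1_{E_B}-g_B$ is $m$-null and $|g_B|\le\tau:=N^{-\gamma/2}$.

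Put $\phi_B=(1-\tau)(1_{E_B}-g_B)$. This function vanishes for all but finitely many blocks, and

$$|\phi_B|\le1,\qquad1-\phi_B\le2\tau\ \text{ on }E_B.$$

Define

$$\psi^\pm=\prod_B(1\pm\phi_B),\qquad\psi=\tfrac12(\psi^++\psi^-).$$

By (a), both $\psi^+$ and $\psi^-$ are probability densities. Every term in the expansion of $\psi-1$ is a product of at least two of the $\phi_B$, and $2(m+1)>k$. By (a) and (b), $\psi$ defines a $k$-wise independent row.

Now estimate the probability of $\{|\zeta_b|\ge z\}$ under $\psi^-$, for heavy $b$. The factors of blocks which do not meet the window integrate to one. If the window lies within one block, the probability is thus at most

$$2\tau N^{-z^2/2+o(1)}+2N^{-2+o(1)}.$$

Only $O(N^{1-\gamma/(3d)})$ heavy windows do not lie within one block. Each of these meets at most $2^d$ blocks, so for them the probability is at most $CN^{-z^2/2+o(1)}$. By (14), the sum over all heavy $b$ tends to zero.

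Under $\psi$, therefore, all heavy $b$ satisfy $|\zeta_b|<z$ with probability at least $\frac12-o(1)$. Proposition 6 and (10) apply to $\psi$, and show that $2^{1/2}R_n\le z+\varepsilon<2^{1/2}$ with probability at least $\frac12-o(1)$. This completes the proof of Theorem B.

## 4. Estimation of derivatives of the density

Let $\partial$ be a partial derivative of order $r\ge1$. As Silverman (1978) observed for $d=1$, $h^r\partial f_n$ is the estimate (1) with kernel $\partial K$. The value of $\int K$ played no part in Proposition 5 or Theorem B, so both apply to this kernel. In particular the thresholds $1$ and $2$ govern the exact rate for derivatives as well. The next theorem extends the sufficiency part of Silverman's Theorem C, and shows that its condition on $h$ remains the exact one.

**THEOREM C.** *Suppose $K$ and $f$ are $r$ times continuously differentiable, $K$ is integrable with $\int K=1$, and $\partial K$ is bounded, integrable and satisfies* (C2). *Suppose $f$ and $\partial f$ are bounded and uniformly continuous, $h\to0$ and $\liminf k/\log h^{-d}>0$. Then $\sup|\partial f_n-\partial f|\to_P0$ for every $k$-wise independent array if and only if*

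$$nh^{d+2r}/\log(1/h)\to\infty.\tag{15}$$

*If (15) holds and $\liminf k/\log n>0$, the convergence is almost sure.*

The mean of $\partial f_n$ is the convolution of $\partial f$ with $h^{-d}K(\cdot/h)$, so the bias tends to zero uniformly. Taking Fourier transforms shows that $\partial K$ is not identically zero.

When $\lambda/L\to\infty$, Theorem B(i) shows that $\sup|\partial f_n-\mathbb E\partial f_n|$ lies between two positive multiples of $h^{-r}(L/\lambda)^{1/2}$ with probability tending to one. This proves sufficiency. It also proves necessity unless $\lambda=O(L)$ along a subsequence. In that case $\lambda=O(\Phi)$ along the subsequence, and the proof of necessity in Theorem A(i) applies with kernel $\partial K$ and $\phi=h^r\partial f$.

For the last assertion, note that (15) implies $nh^{d+2r}/\log n\to\infty$, and so $N\le n$ eventually. The argument leading to (9) therefore holds with $\log n$ in place of $L$ and with exceptional probability $O(n^{-2})$. Use it with $j=0$, and apply Proposition 1 with $q\sim c\log n$ to the values of $W$ at the integer points. This gives $\sup|W|=O\{(\lambda\log n)^{1/2}\}$ a.s. Hence

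$$\sup|\partial f_n-\mathbb E\partial f_n|=O[\{\log n/(nh^{d+2r})\}^{1/2}]\to0\quad\text{a.s.},$$

and Theorem C is proved.
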